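# On the Sharp Noise Tolerance of Density Superlevel Sets in Manifold-Based Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A manifold-based defense moves its input to a region of high density before classifying it, so it matters whether that region has the shape of the data manifold. Jang, Jha and Jha proved that a superlevel set of the noisy density keeps the classes apart when the bounding radius of the noise is less than $d/2$, where $d$ is the distance between classes. We determine how far this can be pushed. If balls of radius $2\tau\le d$ carry little mass, then $d/2$ can be replaced by $\max\{2\tau,\sqrt{\tau^2+d^2/4}\}$, for arbitrary noise. If also the manifold has reach at least $\tau$ and the noise has a convex profile, then the superlevel set is a tubular neighborhood up to radius $\sqrt2\,\tau$. All three radii are optimal. For Gaussian noise in a prescribed ambient dimension, we identify the critical noise levels for both properties asymptotically, in terms of two sphere-packing constants. We deduce an obstruction for reversible generative models.

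## 1 Introduction

Manifold-based defenses project a possibly adversarial input onto an approximation of the data manifold $M$. Only noisy samples are observed, so the natural approximation is a superlevel set of the noisy density.

The main theorem of Jang, Jha and Jha (2020) supports this choice. Let $\delta$ be the radius outside which the noise density is below the chosen threshold, and let $d_{\rm cw}$ be the distance between classes. They give a threshold whose superlevel set contains $M$, and show that it separates the classes if $\delta<d_{\rm cw}/2$. This leaves open whether so little noise is necessary. It also allows the superlevel set to have spurious components or to fill the holes of $M$. We study the following question.

> Exactly how much noise can be added before no superlevel set separates the classes, or before none has the topology of $M$?

**Contributions and Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results. Up to explicit error terms, the main theorem (Theorem 1) compares with the earlier one as follows.

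| Conclusion | Jang, Jha and Jha | Theorem 1 |
|---|---|---|
| Classes are separated | $\delta<d_{\rm cw}/2$ | $\delta<\max\{2\tau,\sqrt{\tau^2+d_{\rm cw}^2/4}\}$ |
| The set is a tubular neighborhood of $M$ | no statement | $\delta<\sqrt2\,\tau$ |

Theorem 2 shows that these radii are optimal. Theorem 3 finds the critical Gaussian noise when the ambient dimension is also prescribed, and Theorem 4 treats generative models. The extremal examples are in Appendix B and the remaining proofs are in Appendix C.

## 2 Related work

### 2.1 Topology of noisy distributions

Niyogi, Smale and Weinberger (2008) recover the homotopy type of a manifold from a union of balls, and Attali et al. (2022) give tight constants for that problem. The Gaussian-noise results of Niyogi, Smale and Weinberger (2011) and Balakrishnan et al. (2012) concern estimation from samples. They assume that the typical length of the noise vector is a small fraction of the reach.

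Bobrowski, Mukherjee and Taylor (2017) take as a hypothesis that some superlevel sets are homotopy equivalent to $M$, and note that this holds for sufficiently small Gaussian noise. Genovese et al. (2014) and Qiao and Yao (2026) study density ridges as the noise vanishes.

The closest quantitative result we know is Lemma 4.1 of Phillips, Wang and Zheng (2015). For full-dimensional sets, it proves that a Gaussian smoothing is monotone along outward flow lines when the bandwidth is at most a small multiple of the reach divided by the square root of a log-volume ratio. That scale is therefore known as a sufficient condition. Our results cover general noise and every codimension, distinguish separation from full recovery, and come with matching counterexamples.

We borrow four ideas:

- retraction along normal fibers, from Niyogi, Smale and Weinberger (2008);
- the variance bound for separated points, from Rankin (1955);
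- the tangent-line inequality for convex kernel profiles, from Comaniciu and Meer (2002);
- the extra mode at the center of a simplex of Gaussians, studied by Edelsbrunner, Fasy and Rote (2013).

### 2.2 Limitations of generative models

Tanielian et al. (2020) and Salmona et al. (2022) bound how well Lipschitz generators fit separated modes. Cornish et al. (2020) show that topological mismatch forces the bi-Lipschitz constant of a flow to diverge. Our obstruction involves only the Jacobian determinant. Its counting step is the covering-type argument of Karoubi and Weibel (2016).

## 3 Background

### 3.1 Requirements

Let $M=M_1\sqcup\dots\sqcup M_l\subset\mathbb R^n$, where the classes $M_i$ are compact smooth submanifolds without boundary, of dimension $1\le k<n$. The class-wise distance is $d_{\rm cw}=\min_{i\ne j}\operatorname{dist}(M_i,M_j)$. Clean data follow a probability measure $\mu$ with density $p_M$ on $M$.

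We write $B_r(x)$ for an open ball and $N_r(M)$ for the open $r$-neighborhood of $M$. The *reach* of $M$ is the largest $\tau$ such that each point of $N_\tau(M)$ has a unique nearest point in $M$. It is at most $d_{\rm cw}/2$. The volumes of the unit $k$-ball and the unit $k$-sphere are $b_k$ and $s_k$.

### 3.2 Extending density

Noise with density $\nu_x$ is added to the clean point $x$. We assume that $\nu_x(u)$ is jointly measurable and bounded. The observed density is
$$p(y)=\int_M\nu_x(y-x)\,d\mu(x).$$

## 4 Topological properties of noisy data

### 4.1 Superlevel sets

For $\lambda>0$, let $L_{p,\lambda}=\{p\ge\lambda\}$. The *bounding radius* and the *envelope* of the noise are
$$\delta_\lambda=\sup\{|u|:\nu_x(u)\ge\lambda\text{ for some }x\},\qquad \bar\nu(r)=\sup\{\nu_x(u):x\in M,\ |u|\ge r\}.$$

**Definition 1.** A threshold $\lambda$ is *separating* if $M\subset L_{p,\lambda}$ and no connected component of $L_{p,\lambda}$ meets two classes.

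A *tube* is a set
$$\{x+tv:\ x\in M,\ v\text{ a unit normal at }x,\ 0\le t\le T(x,v)\},$$
where $T$ is continuous, positive and less than the reach. The threshold $\lambda$ is *tubular* if $L_{p,\lambda}$ is a tube.

A tube is homeomorphic to the normal disc bundle and deformation retracts onto $M$. In particular, tubular thresholds are separating.

**Definition 2.** The noise has *convex profile* if $\nu_x(u)=\phi_x(|u|^2)$, where each $\phi_x$ is convex and nonincreasing, and $\phi_x(s)$ and $\phi_x'(s)$ are jointly continuous on $M\times[0,\infty)$.

Isotropic Gaussian and Student noise have convex profile, even when their scale varies continuously with $x$.

### 4.2 Main theorem

The earlier theorem uses a lower bound on the mass of balls. Our gain comes from also using an upper bound.

**Definition 3.** The *local mass* at scale $\tau$ is $W=\sup_{x\in M}\mu(B_{2\tau}(x))$.

**Theorem 1.** Let $0<\tau\le d_{\rm cw}/2$, $0<r\le\tau/2$ and $0<\xi\le1$. Suppose that $M\subset L_{p,\lambda}$ and
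$$\lambda':=\lambda-4W\bar\nu(r)/\xi>0 .$$

- **(a) Separation.** The threshold $\lambda$ is separating if
$$\delta_{\lambda'}<2\tau-r\qquad\text{or}\qquad\delta_{\lambda'}^2\le d_{\rm cw}^2/4+(1-\xi)\tau^2 .$$
- **(b) Localization.** If $\delta_{\lambda'}^2\le(2-\xi)\tau^2$, then $L_{p,\lambda}\subset N_r(M)$.
- **(c) Shape.** Suppose that $M$ has reach at least $\tau$, the noise has convex profile, and $p>\lambda$ on the closed $(r^2/\tau)$-neighborhood of $M$. If $\delta_{r\lambda'/\tau}<2\tau-2r$, then $L_{p,\lambda}\cap N_r(M)$ is a tube, and it is the union of the components of $L_{p,\lambda}$ that meet $M$.

Under the hypotheses of both (b) and (c), $\lambda$ is tubular.

Parts (a) and (b) need no reach bound and no symmetry of the noise. For continuous noise, letting $\tau\to0$ in (a) recovers the criterion of Jang, Jha and Jha (Appendix D.1).

### 4.3 Sharpness

In this subsection the noise is $\mathcal N(0,\sigma^2I_n)$. Call the data *$(\tau,\kappa)$-regular* if $M$ has reach at least $\tau$ and $\sup p_M\le\kappa\inf p_M$. Put
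$$H=\frac1{(2\pi\sigma^2)^{k/2}\inf p_M}.$$
For uniform data, $H$ is the volume of $M$ measured at the scale of the noise.

**Theorem 2.** Fix $k$, $\kappa\ge1$, $\tau>0$, $d\ge2\tau$ and $0<\epsilon<1$. Let
$$D^2=\max\{4\tau^2,\ \tau^2+d^2/4\},\qquad\lambda=(1-\epsilon/2)(2\pi\sigma^2)^{-n/2}/H .$$
The following hold for $(\tau,\kappa)$-regular data once $\sigma$ is sufficiently small, independently of $n$ and $M$.

1. If $d_{\rm cw}\ge d$ and $2\sigma^2\log H\le(1-\epsilon)D^2$, then $\lambda$ is separating. Conversely, in some $\mathbb R^n$ there are uniform data with three connected classes, $d_{\rm cw}\ge d$ and $2\sigma^2\log H\le(1+\epsilon)D^2$, for which no threshold is separating.
2. If $H\le(1-\epsilon)e^{\tau^2/\sigma^2}$, then $\lambda$ is tubular. Conversely, in some $\mathbb R^n$ there are uniform data with $H\le(1+\epsilon)e^{\tau^2/\sigma^2}$ for which no threshold is tubular.

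The positive statements follow from Theorem 1 with $r,\xi\to0$. Hence none of the radii $2\tau$, $\sqrt{\tau^2+d_{\rm cw}^2/4}$ and $\sqrt2\,\tau$ can be enlarged by a constant factor.

For comparison, take $d_{\rm cw}=2\tau$. At the threshold above, the earlier criterion permits $H$ up to about $e^{\tau^2/2\sigma^2}$. Theorem 2 gives the entire topology up to the square of this quantity, and separation up to essentially its fourth power.

The examples in Theorem 2 use many ambient dimensions. When $n$ is prescribed, the answer is a packing constant. Call a set *2-separated* if its points are pairwise at distance at least 2.

**Definition 4.** For an integer $N\ge2$ and $j\in\{1,2\}$, let
$$\Lambda_j=\sup\Big\{\frac{2\log|P|}{R^2}:\ R\ge j,\ P\subset\overline{B_R(0)}\subset\mathbb R^n\text{ is 2-separated},\ 1\le|P|\le N\Big\},$$
and let $E_j=k\log(2+\Lambda_j/k)$.

Volume comparison gives $|P|\le(1+R)^n\le 2^{nR^2}$. A maximal 2-separated subset of $\overline{B_4(0)}$ has at least $2^n$ points. Therefore
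$$\tfrac18\log\min\{2^n,N\}\le\Lambda_2\le\Lambda_1\le2\log\min\{2^n,N\}.\tag{1}$$

**Theorem 3.** There is an absolute constant $C$ with the following properties. Consider all $(\tau,\kappa)$-regular data of dimension $k$ in $\mathbb R^n$ with $\operatorname{vol}M\le Ns_k\tau^k$. Call a threshold *1-good* if it is tubular and *2-good* if it is separating.

1. If $\tau/\sigma\ge\sqrt{\Lambda_j}+C\sqrt{E_j+\log\kappa}$, then all such data have a $j$-good threshold.
2. If $\tau^2/\sigma^2\le\Lambda_j-CE_j$, then some such data have no $j$-good threshold.
3. If $\tau^2/\sigma^2\le\max\{k+1,\log\kappa\}$, then some such data have no tubular threshold.

Let $\sigma_j$ be the infimum of the noise levels at which some member of this family has no $j$-good threshold. By Theorem 3 and (1),
$$\frac{\tau^2}{\sigma_j^2}=(1+o(1))\Lambda_j\qquad\text{whenever }k+\log\kappa=o(\min\{n,\log N\}).$$
Moreover, for all values of the parameters and with absolute implied constants,
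$$\sigma_1\asymp\frac{\tau}{\sqrt{k+\log\kappa+\min\{n,\log N\}}}.$$

### 4.4 Application to the generative model

Let $L^{G(Z)}_\lambda$ be the superlevel set of the density of $G(Z)$, and let $M$ have $n_X$ connected components. Jang, Jha and Jha state a topological mismatch for latent mixtures of fewer than $n_X$ Gaussians. Such a statement needs a restriction on $G$ (Appendix D.2). With a restriction on the Jacobian, the obstruction extends to larger mixtures.

**Theorem 4.** Let $Z$ be a mixture of $n_Z<(k+2)n_X$ nondegenerate Gaussians. Let $G$ be a $C^1$ diffeomorphism of $\mathbb R^n$ with $\sup|\det DG|\le J\inf|\det DG|$. If $M\subset L^{G(Z)}_{Jn_Z\lambda}$, then $L^{G(Z)}_\lambda$ does not retract onto $M$. In particular, it is not a tube.

**Corollary 1.** Take $Z$ and $G$ as in Theorem 4. Take $(\tau,\kappa)$-regular data with Gaussian noise and $H\le e^{\tau^2/2\sigma^2}$, where $k,\kappa,\tau$ are fixed and $\sigma\to0$. If $p_{G(Z)}\ge p/2$ on $M$, then some $y$ with $\operatorname{dist}(y,M)\ge\tau$ satisfies
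$$\frac{p_{G(Z)}(y)}{p(y)}\ge\frac{e^{(1-o(1))\tau^2/2\sigma^2}}{Jn_Z}.$$

## 5 Conclusion

Superlevel sets separate classes at larger noise than the condition $2\delta<d_{\rm cw}$ suggests. They reproduce the whole topology up to a second, smaller noise level. We have located both limits in the worst case.

The results concern the population density and do not address sample complexity. The counterexamples for Theorems 2(2) and 3(2) have many components. We do not evaluate the packing constants $\Lambda_j$ in closed form.

## A Mathematical background

Throughout Appendices A–C we rescale so that $\tau=1$. For Gaussian noise we put $\beta=1/(2\sigma^2)$ and
$$f(y)=\int_Me^{-\beta|y-x|^2}\frac{p_M(x)}{\inf p_M}\,d\mathrm{vol}(x).$$
This is a constant multiple of $p$, so it has the same family of superlevel sets.

**(F1) Reach** (Federer, 1959, Theorems 4.8 and 4.18). The manifold $M$ has reach at least $\tau_0$ if and only if
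$$\operatorname{dist}(x'-x,T_xM)\le|x'-x|^2/(2\tau_0)\qquad\text{for all }x,x'\in M.$$
In that case, $x+tv$ has nearest point $x$ for every unit normal $v$ at $x$ and $0\le t<\tau_0$. The nearest-point map is continuous on $N_{\tau_0}(M)$.

The inequality is automatic when $|x'-x|\ge2\tau_0$. It is preserved by products, and by unions of pieces at distance at least $2\tau_0$.

**(F2) Volumes.** If $M$ has reach at least 1, $x\in M$ and $0<t\le1/4$, then
$$\operatorname{vol}(M\cap B_t(x))\ge(1-t^2/4)^{k/2}b_kt^k,\qquad\operatorname{vol}(M\cap B_2(x))\le31^kb_k .$$
The first bound is Lemma 5.3 of Niyogi, Smale and Weinberger (2008).

For the second, points at Euclidean distance $s<2$ have geodesic distance at most $2\arcsin(s/2)<\pi$ (Boissonnat et al., 2019, Lemma 3). The second fundamental form has norm at most 1, so the Gauss equation bounds the sectional curvatures below by $-2$. Bishop's comparison theorem then bounds the volume by $b_k(\sinh(\sqrt2\pi)/\sqrt2)^k\le31^kb_k$.

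**(F3) The smoothed sphere.** For $z\in\mathbb R^{k+1}$, let $g(z)=\int_{S^k}e^{-\beta|z-x|^2}d\mathrm{vol}(x)$. The Bessel product formula (Watson, 1944, §15.41) gives
$$g(z)=s_ke^{-\beta|z|^2}\prod_{i\ge1}\big(1+4\beta^2|z|^2/\zeta_i^2\big),\qquad\sum_i\zeta_i^{-2}=\frac1{2(k+1)},$$
where the $\zeta_i$ are the positive zeros of $J_{(k-1)/2}$. Thus $\log g$ is concave in $|z|^2$, and the nonempty superlevel sets of $g$ are connected. The slope at $|z|^2=0$ is $-\beta+2\beta^2/(k+1)$, so $g$ is radially nonincreasing when $2\beta\le k+1$.

**(F4) Nerve theorem** (see Björner, 1995). A finite union of compact convex sets is homotopy equivalent to the simplicial complex formed by the subfamilies with nonempty intersection.

## B Examples

### B.1 Failure of separation in Theorem 2(1)

**A curve with many strands.** Fix $A\ge7$. For an integer $m\ge2$ and $t\in\mathbb R/2\pi m\mathbb Z$, define
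$$u(t)=m^{-1/2}\big(e^{\mathrm iat/m}\big)_{a=0}^{m-1}\in\mathbb C^m,\qquad\gamma(t)=(\sqrt2\,u(t),Ae^{\mathrm it}).$$
The $m$ vectors $u(2\pi a)$ are orthonormal, and $|u'|,|u''|\le1$.

We claim that $\gamma$ is embedded with reach at least $\tau_0=1-3/A$. Translation in $t$ acts by isometries, so it suffices to check (F1) for $\Delta=\gamma(t)-\gamma(0)$ with $|\Delta|<2\tau_0$.

Write $t=2\pi a+s$ with $|s|\le\pi$. The last coordinate gives $|\Delta|\ge2A|s|/\pi$, so $|s|<\pi/A$. If $a\not\equiv0\pmod m$, then $|\Delta|\ge2-\sqrt2|s|>2\tau_0$, a contradiction. So we may take $t=s$. Then $\Delta\neq0$ unless $s=0$, and Taylor's theorem gives
$$\operatorname{dist}(\Delta,\mathbb R\gamma'(0))\le As^2\le2A^2s^2/\pi^2\le|\Delta|^2/2 .$$
This proves the claim.

**The classes.** Let $\Sigma$ be the unit sphere $S^{k-1}$ if $k\ge2$, and a point if $k=1$. With $c=\sqrt{d^2/4-1}$, set
$$M_1=\{(\sqrt2u(t),0,-c,Ae^{\mathrm it})\}\times\Sigma,\qquad M_2=\{(0,\sqrt2u(t),c,Ae^{\mathrm it})\}\times\Sigma .$$
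Their squared distance is $4+4c^2=d^2$. Let $M_3$ be a unit $k$-sphere at distance at least $d$ from both, and use the uniform density. Place $M_3$ so far away that $f\le s_k+1$ on it. The union has reach at least $\tau_0$.

**A path of high density.** Fix $z_0\in\Sigma$. In each of $M_1$ and $M_2$, mark the $m$ points with $t\in2\pi\mathbb Z$ and last coordinate $z_0$. Keeping the last two coordinates equal to $(A,z_0)$, follow the polygonal path
$$(\sqrt2u(0),0,-c)\to(0,0,-c)\to(0,0,c)\to(0,\sqrt2u(0),c).$$
On the outer segments, the squared distance to every marked point of the adjacent class is at most 4. On the middle segment, the squared distance to every marked point of the nearer class is at most $2+c^2=1+d^2/4$. So each point of the path is within $D$ of $m$ marked points.

The balls of radius $1/A\le\tau_0/4$ about the marked points are disjoint. By (F2), rescaled to reach $\tau_0$,
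$$f\ge c_1m\,e^{-\beta(D+1/A)^2}$$
on the path, where $c_1>0$ depends only on $k$ and $A$. Choose $m=\lceil c_1^{-1}(s_k+1)e^{\beta(D+1/A)^2}\rceil$. Every superlevel set containing $M_3$ then contains the path, so no threshold is separating.

Since $\operatorname{vol}M=O_{k,A}(m)$, we have $2\sigma^2\log H\le(D+1/A)^2+o(1)$. Finally, dilate both $M$ and $\sigma$ by $1/\tau_0$. This restores reach at least 1 and leaves $H$ unchanged. Taking $A$ large in terms of $\epsilon$ completes the example. ∎

### B.2 Failure of the tube in Theorem 2(2)

Take $m$ $k$-spheres of radius $\sqrt2$, centered at 0, in mutually orthogonal copies of $\mathbb R^{k+1}$. Use the uniform density. Points on different spheres are at distance 2, so the reach is at least 1.

Here $H=m\,2^{k/2}s_k(\beta/\pi)^{k/2}$. Choose the largest $m$ with $H\le(1+\epsilon)e^{2\beta}$. Then $H\sim(1+\epsilon)e^{2\beta}$, and $m\ge2$ for large $\beta$.

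Omit the factor $(2\pi\sigma^2)^{-n/2}$ from $p$. For $x\in M$, Laplace's method on the sphere through $x$ gives
$$p(x)\le(1+o(1))/H+e^{-4\beta}<e^{-2\beta}=p(0).$$
So any superlevel set containing $M$ contains 0. The component of 0 is invariant under the isometries permuting the spheres. It therefore contains all of the spheres or none of them, and neither is possible in a tube. ∎

### B.3 Proof of Theorem 3(2)

For a finite set $P$, write $q_P(y)=\sum_{x\in P}e^{-\beta|y-x|^2}$. A spurious peak of $q_P$ need not spoil a superlevel set, because it may merge with exactly one point of $P$. The next lemma removes that possibility at all levels simultaneously.

**Lemma 1.** Let $P_0$ be a finite 2-separated set with $q_{P_0}(0)\ge3$. There is a 2-separated set $P$ in the same space, with $|P|=2|P_0|$, such that no superlevel set of $q_P$ contains $P$ and has exactly one point of $P$ in each component.

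*Proof.* For a finite set $F$, let $m_F(x)$ be the supremum, over paths from 0 to $x$, of the minimum of $q_F$ along the path. Let $x_0$ maximize $m_{P_0}$ over $P_0$, and put $P_1=P_0\setminus\{x_0\}$. Let $x_1$ maximize $m_{P_1}$ over $P_1$, and put $b=m_{P_1}(x_1)>0$.

Paths that nearly attain $b$ stay in the compact set $\{q_{P_1}\ge b/2\}$. On this set the term contributed by $x_0$ has a positive lower bound. Hence, for some $\eta>0$,
$$m_{P_0}(x_0)\ge m_{P_0}(x_1)>b+2\eta .$$

Let $B$ be a closed ball whose interior contains $0$, $P_1$ and $\{q_{P_1}\ge b\}$. Set $P=P_1\cup(P_0+v)\cup\{w\}$. Choose $v$ and $w$ so remote that $P$ is 2-separated, $q_P(w)<2$, and the points of $P\setminus P_1$ lie outside $B$ and together contribute less than $\eta$ on $B$. Consider a level $\ell>0$.

- If $\ell\ge2$, then $w\notin\{q_P\ge\ell\}$.
- If $\ell\le b+2\eta$, then $x_0+v$ and $x_1+v$ lie in the same component.
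- Otherwise $0\in\{q_P\ge\ell\}$, since $q_{P_1}(0)\ge2$. On $B\cap\{q_P\ge\ell\}$ we have $q_{P_1}>b+\eta$. So the component of 0 misses $\partial B$ and lies in the path component of 0 in the open set $\{q_{P_1}>b+\eta\}$. By the choice of $b$, it contains no point of $P$. ∎

**Freeing coordinates.** Write $\Lambda=\Lambda_j$ and $E=E_j$, and assume $2\beta\le\Lambda-CE$ with $C$ large. Then $\Lambda\ge Ck\log2$. By (1), we have $n\ge k+4$ and $N\ge6$. Also $\varepsilon^2:=k/(k+\Lambda)\le1/4$.

Choose a configuration in Definition 4, of radius $R\ge j$, whose value is at least $\Lambda-1$. Cover the radius-$R$ ball in the last $k+3$ coordinates by at most $(3R/\varepsilon)^{k+3}$ balls of radius $\varepsilon$, and keep the points lying over the most populated one. Delete these coordinates, which leaves squared distances at least $4-4\varepsilon^2$. Dilate by $(1-\varepsilon^2)^{-1/2}$. Discard points until at most $N/2$ remain, losing at most a factor of 3.

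This gives a 2-separated set $P'\subset\mathbb R^{n-k-3}$ in the ball of radius $R'=R(1-\varepsilon^2)^{-1/2}$ about 0. We have
$$R'^2+\varepsilon^2\le(1+4\varepsilon^2)R^2,\qquad2\beta\varepsilon^2\le k,\qquad\log(3R/\varepsilon)\le R^2\log(3/\varepsilon).$$
Consequently
$$\log|P'|-\beta(R'^2+\varepsilon^2)\ge R^2\Big[\tfrac12(CE-1-4k)-(k+3)\log\tfrac3\varepsilon-\log3\Big].$$
Since $k\log(3/\varepsilon)=O(E)$, a large absolute constant $C$ ensures
$$|P'|\,e^{-\beta(R'^2+\varepsilon^2)}\ge8/\varepsilon.\tag{2}$$

In each case below we build a 2-separated set $P\subset\mathbb R^{n-k-1}$ with $|P|\le N$. We take $M=P\times S^k$ with the uniform density, each sphere being a class. Then $M$ has reach at least 1 and volume at most $Ns_k$, and $f(y,z)=q_P(y)g(z)$.

**Case $j=1$.** By (2), Lemma 1 applies to $P'$, viewed in $\mathbb R^{n-k-1}$. Let $P$ be the resulting set. Projection maps the compact set $\{f\ge\lambda\}$ onto $\{q_P\ge\lambda/\max g\}$. Its fibers are connected by (F3), so it induces a bijection on components. A tubular threshold would therefore contradict Lemma 1.

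**Case $j=2$.** Split $P'$ as evenly as possible into $K=\lceil1/\varepsilon\rceil$ groups. Each has at least $\varepsilon|P'|/4$ points. Send a point $x$ of the $i$-th group to
$$\Big(x,\ \sqrt{R'^2-|x|^2},\ (2i-1)/K\Big)\in\mathbb R^{n-k-1}.$$
These points are 2-separated and lie at distance $R'\ge2$ from the last coordinate axis.

Let $I$ be the segment $[0,2]$ of that axis. Each point of $I$ is within $\sqrt{R'^2+\varepsilon^2}$ of an entire group. Form $P$ by adding the two endpoints of $I$ and a remote point $w$ with $q_P(w)<2$. By (2), $q_P\ge2$ on $I$. Any superlevel set containing $\{w\}\times S^k$ therefore contains $I\times S^k$, which joins two classes. ∎

### B.4 Proof of Theorem 3(3)

If $2\beta\le k+1$, take one uniform unit sphere. Then $f$ is $g$ times a centered Gaussian in the remaining coordinates. By (F3), its nonempty superlevel sets are star-shaped, so none retracts onto the sphere.

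If $2\beta\le\log\kappa$, take two unit spheres with constant densities in ratio $\kappa$. On the $(k+1)$-ball bounded by the heavier sphere, Jensen's inequality gives $f\ge\kappa s_ke^{-2\beta}\ge s_k$. On the lighter sphere $f<s_k$, provided the two are far enough apart. Thus the heavier sphere bounds a ball inside any superlevel set containing $M$, and that set cannot retract onto $M$. ∎

## C Proofs

### C.1 Proof of Theorem 1

The first lemma says that a set whose mass is much larger than $W$ must be spread out. We write $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

**Lemma 2.** Let $X$ have the law of $\mu$ conditioned on a set of mass $a>0$. Then $\operatorname{Var}X\ge2(1-W/a)$.

*Proof.* An independent copy $\tilde X$ satisfies $\Pr[|X-\tilde X|<2]\le W/a$, and $\operatorname{Var}X=\frac12\mathbb E|X-\tilde X|^2$. ∎

The second lemma reduces the shape of a superlevel set to one integral inequality.

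**Lemma 3.** Let $M$ have reach at least 1, let the noise have convex profile, and let $0<r<1$. With $S=|x'-y|^2$, define
$$Q(y)=\int\Big[\phi_{x'}(S)+|\phi_{x'}'(S)|(S-r^2)\Big]d\mu(x').$$
Suppose that $p>\lambda$ where $\operatorname{dist}(\cdot,M)\le r^2$, and that $Q<\lambda$ where $r^2\le\operatorname{dist}(\cdot,M)\le r$. Then $p<\lambda$ at distance $r$ from $M$, and $L_{p,\lambda}\cap N_r(M)$ is a tube. If $Q<\lambda$ everywhere, then $\lambda$ is tubular.

*Proof.* At distance at least $r$ from $M$ we have $S\ge r^2$, so $p\le Q$. This gives the first assertion and reduces the last to the second.

Let $y=x+tv$, where $v$ is a unit normal at $x$ and $r^2\le t\le r$. Put $h=\langle x'-x,v\rangle$. By (F1),
$$S=|x'-x|^2-2th+t^2\ge2(1-t)h+t^2 .$$
Hence $2(1-t)(h-t)\le S-t(2-t)\le S-r^2$. Since $\partial_tS=2(t-h)$ and $\phi'_{x'}\le0$,
$$(1-t)\,\partial_tp(x+tv)=\int|\phi_{x'}'(S)|\,2(1-t)(h-t)\,d\mu\le Q(y)-p(y)<\lambda-p(y).$$

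So the derivative is negative wherever $p\ge\lambda$ on this segment. Also $p>\lambda$ for $t\le r^2$, and $p<\lambda$ at $t=r$. The normal ray therefore crosses the level exactly once in $[0,r]$, at some $T(x,v)\in(r^2,r)$. The graph of $T$ is closed and its values lie in a compact interval, so $T$ is continuous. ∎

We now prove the theorem. We repeatedly use that the points of $M$ at distance greater than $\delta_{\lambda'}$ from $y$ together contribute less than $\lambda'$ to $p(y)$.

**Part (a), first condition.** Let $\operatorname{dist}(y,M)=r$, with a nearest point $x$. The ball $B_2(x)$ contributes at most $W\bar\nu(r)$ to $p(y)$. The rest of $M$ is at distance at least $2-r>\delta_{\lambda'}$ from $y$. Thus $p(y)<\lambda$. The sets $N_r(M_i)$ are disjoint and $L_{p,\lambda}$ misses their boundaries, so $\lambda$ is separating.

**Part (a), second condition.** Put $R^2=d_{\rm cw}^2/4+1-\xi$. Since $d_{\rm cw}\ge2$ and $r\le1/2$, we have $r<R<d_{\rm cw}-r$. Fix a class $M'$ and let $M''=M\setminus M'$. Define
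$$F'=\Big\{y:\ \operatorname{dist}(y,M')\le r\ \text{ or }\ \mu\big(M'\cap\overline{B_R(y)}\big)\ge2W/\xi\Big\},$$
and define $F''$ likewise from $M''$. Both sets are closed, because the mass of a closed ball is upper semicontinuous in its center. Outside $F'\cup F''$ we have $p<4W\bar\nu(r)/\xi+\lambda'=\lambda$. As $M'\subset F'$ and $M''\subset F''$, it suffices to show that $F'\cap F''=\emptyset$.

Suppose $y$ lies in both. A point within $r$ of one of $M',M''$ is farther than $R$ from the other, so both mass conditions must hold at $y$. Let $X'$ and $X''$ be independent, with the laws of $\mu$ conditioned on $M'\cap\overline{B_R(y)}$ and $M''\cap\overline{B_R(y)}$.

By Lemma 2, their variances $V'$ and $V''$ are at least $2-\xi$. Also $|\mathbb EX'-y|^2\le R^2-V'$, and similarly for $X''$. Therefore
$$\begin{aligned}
d_{\rm cw}^2\le\mathbb E|X'-X''|^2&=V'+V''+|\mathbb EX'-\mathbb EX''|^2\\
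&\le V'+V''+2(R^2-V')+2(R^2-V'')\le d_{\rm cw}^2-2\xi ,
\end{aligned}$$
a contradiction.

**Part (b).** A distribution supported in a closed ball of radius $\sqrt{2-\xi}$ has variance at most $2-\xi$. By Lemma 2,
$$\mu\big(\overline{B_{\sqrt{2-\xi}}(y)}\big)\le2W/\xi\qquad\text{for every }y\in\mathbb R^n.\tag{3}$$
If $\operatorname{dist}(y,M)\ge r$, it follows that $p(y)<2W\bar\nu(r)/\xi+\lambda'\le\lambda$.

**Part (c).** Let $\operatorname{dist}(y,M)\le r$, with nearest point $x$. For every $s\ge0$, convexity gives
$$\phi_{x'}(S)+|\phi_{x'}'(S)|(S-s)\le\phi_{x'}(s).\tag{4}$$
With $s=r^2$, this shows that $B_2(x)$ contributes at most $W\bar\nu(r)$ to $Q(y)$.

For $x'\notin B_2(x)$ we have $S\ge(2-r)^2$. Take $s=(2-2r)^2$. Then
$$\frac S{S-s}\le\frac{(2-r)^2}{r(4-3r)}\le\frac1r .$$
By (4), the integrand of $Q$ at $x'$ is at most $\phi_{x'}(s)/r$. This is less than $\lambda'$, because $2-2r>\delta_{r\lambda'}$.

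Thus $Q(y)<\lambda$, and Lemma 3 applies. The resulting tube is open and closed in $L_{p,\lambda}$, and each of its components meets $M$. ∎

### C.2 The positive statements of Theorem 2

Omit the factor $(2\pi\sigma^2)^{-n/2}$ throughout. Then $\lambda=(1-\epsilon/2)/H$, $\bar\nu(r)=e^{-\beta r^2}$, and $\delta_\ell^2=\beta^{-1}\log(1/\ell)$ for $\ell\le1$. Take $r=\beta^{-2/5}$ and $\xi=\beta^{-2}$. All estimates below are uniform in $M$ and $n$.

Let $y$ be within $r^2$ of $x\in M$. The layer-cake formula gives
$$p(y)\ge\inf p_M\int_0^{1/4}2\beta(t+r^2)e^{-\beta(t+r^2)^2}\operatorname{vol}(M\cap B_t(x))\,dt .$$
Insert (F2) and substitute $t=s/\sqrt\beta$. Since $r^2\sqrt\beta\to0$, we obtain
$$p(y)\ge(1-o(1))(\pi/\beta)^{k/2}\inf p_M=(1-o(1))/H>\lambda.\tag{5}$$

By (F2), $W=O(\beta^{k/2})/H$. Hence $4W\bar\nu(r)/\xi=o(1/H)$, and
$$\lambda'=(1-\epsilon/2-o(1))/H.$$

In statement 1, $\delta_{\lambda'}^2\le(1-\epsilon)D^2+o(1)$. So one of the two conditions of Theorem 1(a) holds.

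In statement 2, $\lambda'\ge(1+\epsilon/4)e^{-2\beta}\ge e^{-(2-\xi)\beta}$ for large $\beta$, so Theorem 1(b) applies. Also $\delta_{r\lambda'}^2\le2+o(1)<(2-2r)^2$, so Theorem 1(c) applies. ∎

### C.3 Proof of Theorem 3(1)

We first compare integrals over $M$ with sums over packings.

**Lemma 4.** Let $y\in\mathbb R^n$ and $2a>\Lambda_j$. Put $M^{(1)}=M$ and $M^{(2)}=M\setminus B_2(y)$. Then
$$\int_{M^{(j)}}e^{-a|x-y|^2}d\mathrm{vol}(x)\le620^kb_k\,\frac{2a}{2a-\Lambda_j}.$$

*Proof.* Choose a point $x_1\in M^{(j)}$ nearest to $y$, delete $B_2(x_1)$, and repeat on what remains. The chosen points are 2-separated. By (F2), the integral is at most $31^kb_k\sum_ie^{-a|x_i-y|^2}$.

The sets $M\cap B_{1/4}(x_i)$ are disjoint, and each has volume at least $5^{-k}b_k$. Since $s_k\le2(k+1)b_k\le4^kb_k$, there are at most $20^kN$ chosen points. Split them into $20^k$ groups of at most $N$ points.

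Within a group, let $R_i$ be the $i$-th smallest distance to $y$. For $i\ge2$ we have $R_i\ge j$, so Definition 4 gives $R_i^2\ge2\log i/\Lambda_j$. Each group thus contributes at most $\sum_{i\ge1}i^{-2a/\Lambda_j}\le2a/(2a-\Lambda_j)$. ∎

Write $\Lambda=\Lambda_j$ and $E=E_j$, and put
$$\theta=\frac{2\beta-\Lambda}{4\beta}\in(0,\tfrac12),\qquad a=(1-\theta)\beta,\qquad U=\kappa\,620^kb_k\,\theta^{-2}e^{-\beta\theta^2/8}.$$
Then $2a-\Lambda=2\beta\theta$, so $2a/(2a-\Lambda)\le1/\theta$.

**Lower bound near $M$.** If $\operatorname{dist}(y,M)\le\theta/8$, integrate over the ball of radius $\theta/8$ about the nearest point. By (F2),
$$f(y)\ge U':=b_k(\theta/16)^ke^{-\beta\theta^2/16}.$$
Since $620\cdot16<2^{14}<\theta^{-14}$, we have $U'>U$ as soon as
$$\beta\theta^2/16>\log\kappa+17k\log(1/\theta).\tag{6}$$

To verify (6), let $w=\sqrt{2\beta}-\sqrt\Lambda$. By hypothesis $w\ge C\sqrt{E+\log\kappa}$, and we may take $C\ge70$. Then $\theta\ge w/(2\sqrt{2\beta})$, which gives
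$$\beta\theta^2\ge w^2/8,\qquad1/\theta\le2+2\sqrt\Lambda/w\le2+\sqrt{\Lambda/k}\le(2+\Lambda/k)^2 .$$
The left side of (6) is therefore at least $C^2(E+\log\kappa)/128$, and the right side is at most $34(E+\log\kappa)$. So (6) holds. Fix a level $\ell\in(U,U')$ for $f$.

**Case $j=1$.** Apply Lemma 3 with $r^2=\theta/8$, normalizing $Q$ in the same way as $f$. The inequality $1+z\le\theta^{-1}e^{\theta z}$ holds for all real $z$, so
$$e^{-\beta S}\big(1+\beta(S-r^2)\big)\le\theta^{-1}e^{-\beta\theta^2/8}e^{-aS}.$$
By Lemma 4, $Q\le U<\ell$ everywhere. Hence $\{f\ge\ell\}$ is a tube.

**Case $j=2$.** Let $\operatorname{dist}(y,M)=\theta/2$, with nearest point $x$. For $x'\notin B_2(x)$,
$$\beta|x'-y|^2\ge\beta(1-\theta/4)^2|x'-x|^2\ge a|x'-x|^2+2\beta\theta .$$
Use (F2) on $B_2(x)$, and Lemma 4 centered at $x$ on its complement. This gives
$$f(y)\le\kappa\,620^kb_k\big(e^{-\beta\theta^2/4}+\theta^{-1}e^{-2\beta\theta}\big)\le U<\ell .$$
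So $\{f\ge\ell\}$ contains $M$ and misses the boundary of every $N_{\theta/2}(M_i)$. It therefore separates the classes. ∎

### C.4 Proofs for Section 4.4

**Proof of Theorem 4.** Write $p_Z=\sum_{i=1}^{n_Z}g_i$ as a sum of weighted Gaussian densities, and let $J_0=\inf|\det DG|$. The sets $K_i=\{g_i\ge JJ_0\lambda\}$ are compact and convex. Let $K$ be their union.

We use $p_{G(Z)}(G(z))=p_Z(z)/|\det DG(z)|$. If $G(z)\in M$, then $p_Z(z)\ge n_ZJJ_0\lambda$, so $z\in K$. If $z\in K$, then $p_{G(Z)}(G(z))\ge\lambda$. Thus
$$M\subset G(K)\subset L_\lambda^{G(Z)}.$$

Suppose the last set retracts onto $M$. Then the $n_X$ components of $M$ lie in distinct components of $G(K)$ and are retracts of them. Each of these components of $G(K)$ therefore has nonzero $H_k(\,\cdot\,;\mathbb Z/2)$.

A nonzero simplicial $k$-cycle needs at least $k+2$ vertices. By (F4), each corresponding component of $K$ contains at least $k+2$ of the nonempty sets $K_i$. Hence $n_Z\ge(k+2)n_X$, a contradiction. ∎

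**Proof of Corollary 1.** Apply Theorem 4 with $\lambda=\min_Mp/(2Jn_Z)$. Since $N_1(M)$ retracts onto $M$, some $y\notin N_1(M)$ has $p_{G(Z)}(y)\ge\lambda$.

Use the normalization of Appendix C.2. Inequality (3) with $\xi=1/\beta$, together with $H\le e^\beta$, gives
$$p(y)\le2\beta We^{-\beta}+e^{1-2\beta}=O(\beta^{k/2+1})\,e^{-\beta}/H .$$
By (5), $\min_Mp\ge(1-o(1))/H$. Dividing gives the claim. ∎

## D Further discussions

### D.1 Recovering the earlier criterion

Suppose $\nu_x(u)$ is jointly continuous and tends to zero uniformly as $|u|\to\infty$. Let $M\subset L_{p,\lambda}$ and $2\delta_\lambda<d_{\rm cw}$, as in the theorem of Jang, Jha and Jha.

Take $\xi=1$ and $r=\tau/2$, and let $\tau\to0$. Since $\mu$ has no atoms and $M$ is compact, $W\to0$, so $\lambda'\to\lambda$. The compact sets $\{(x,u):\nu_x(u)\ge\ell\}$ decrease to the one for $\lambda$ as $\ell\uparrow\lambda$. Hence $\delta_{\lambda'}\to\delta_\lambda$, and the second condition of Theorem 1(a) holds for small $\tau$.

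### D.2 Why Theorem 4 restricts the generator

Under Gaussian noise, $p$ is smooth and positive. The Knothe–Rosenblatt map, built from successive conditional quantiles, is then a diffeomorphism carrying a single standard Gaussian exactly to $p$. For this generator, all superlevel sets of the model and of the data coincide.

So no mismatch theorem can hold for all continuous generators, which is the generality in which Theorem 2 of Jang, Jha and Jha is stated. Their proof uses the identity $L_\lambda^{G(Z)}=G(L_\lambda^Z)$, which holds for volume-preserving diffeomorphisms but not in general. The volume-preserving case is covered by $J=1$ in Theorem 4.
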